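# ON THE OPTIMAL BANDWIDTH FOR FUNCTIONS OF A GAUSSIAN PROCESS: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

Hall, Lahiri and Truong expanded the mean integrated squared error of a kernel density estimator for data that are a smooth monotone function of a stationary Gaussian process, however slowly its covariances decay. We give an elementary proof of their expansion, with its constant and remainder corrected, under growth conditions on the transformation that are weaker than theirs. The error is expressed exactly through the density of the difference of two observations, and Taylor's formula is applied to that one function. The argument also allows the expansion to be differentiated. This locates the optimal bandwidth for a second-order kernel when the covariances decay like a power. The same derivative bound leads to a unified proof of the moment inequalities behind their plug-in rule.

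*Key words and phrases.* Bandwidth choice, difference density, Gaussian process, long-range dependence, mean integrated squared error, plug-in rule.

## 1. Introduction

Dependence can slow the convergence of a kernel density estimator while hardly altering the best bandwidth. Hall, Lahiri and Truong (1995), henceforth HLT, made this precise for a smooth monotone function of a Gaussian process with covariances $\gamma(i)\sim ci^{-\alpha}$. The bandwidth that minimizes mean integrated squared error (MISE) matches that for independent data to second order if $\alpha>\frac45$, and to first order if $\alpha>\frac25$. For every $\alpha>0$, the independent-data bandwidth minimizes MISE to first order. These conclusions rest on their main theorem, Theorem 2.2, which is an expansion of MISE.

HLT's argument works at each point $x$. A covariance is written as a double integral against a bivariate density, which is expanded in both arguments about $(x,x)$. One of the coefficients is then expanded in the correlation. Each remainder must be dominated by an integrable function of $x$, uniformly in the shifts and the lag, and these estimates are stated with little derivation. The marginal variance and the bias need further pointwise expansions.

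We integrate before expanding. MISE depends on the transformation only through the density $p(z,\rho)$ of the difference of two observations whose Gaussian precursors have correlation $\rho$. This function is even in $z$ and has bounded derivatives, and the theorem is its Taylor expansion at the origin. No remainder has to be integrated over $x$, and no Hermite series is used. The proof, given in full in Section 2, needs five derivatives of the transformation instead of seven, and improves a factor $h^3$ in the remainder to $h^4$.

The theorem cannot be proved exactly as printed. Its constant $B_0$ is incorrect, by a factor of 2 for Gaussian data, and its remainder omits two terms that occur even under independence. We prove the corrected statement and verify that the corrections are necessary. The boundaries $\frac25$ and $\frac45$ are unaffected.

Sections 3 and 4, which are not needed for the main theorem, treat HLT's Theorem 3.1 on the plug-in rule, again with small corrections. A single argument covers both estimators, all even moments and all patterns of coincident indices. We do not treat their results on integrated squared error at a random bandwidth or on cross-validation.

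The closest precedent for our method is Hjort (1999), who expressed MISE for independent data through the difference density and then expanded that density. Our addition is to make the correlation a second variable. For linear processes, Hall and Hart (1990), Mielniczuk (1997) and Ould Haye and Philippe (2010) used a Fourier form of the exact MISE to obtain first-order equivalents. We know of no proof of the higher-order expansion other than HLT's. In Section 4, integration by parts and the use of symmetry come from HLT, and the interpolation of covariances is the classical device of Slepian (1962). The averaging step is a simple relative of arguments of Taqqu (1977) and Bardet and Surgailis (2013). None of these papers' results is used in our proofs.

As to notation, $f$ is the marginal density of the stationary sequence $\{X_i\}$, $K$ is a symmetric probability density, and $L_h(x)=h^{-1}L(x/h)$ for any function $L$. We put

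$$\hat f(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad M(h)=\int E(\hat f-f)^2,$$

and $R(K)=\int K^2$, $\mu_j=\int x^jK(x)\,dx$, $I_j=\int(f^{(j)})^2$. The letter $B$ denotes constants that depend on neither $n$ nor the bandwidth.

## 2. Mean integrated squared error and the optimal bandwidth

For independent data, the classical two-term approximation to the optimal bandwidth is $h_a+J_2h_a^3$, where

$$h_a=(J_1/n)^{1/5},\qquad J_1=R(K)/(\mu_2^2I_2),\qquad J_2=\mu_4I_3/(20\mu_2I_2).$$

To see how dependence changes this, let $X_i=a(Y_i)$, where $\{Y_i\}$ is stationary and Gaussian with mean 0, variance 1 and covariance function $\gamma$. The function $a$ is continuous and strictly monotone, with inverse $b$. Replacing $Y_i$ by $-Y_i$ if necessary, we take it to be increasing.

Conditions (C) are the following. For some $r\in(0,1)$, $|\gamma(i)|\le r$ for all $i\ge1$. The quantities $R(K)$ and $\mu_8$ are finite. The function $b$ has five continuous derivatives and, for every $\varepsilon>0$,

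$$1/b'\le B\exp(b^2/2),\qquad \sum_{j=1}^5|b^{(j)}|\le B(\varepsilon)\exp(\varepsilon b^2). \tag{2.1}$$

These follow from HLT's conditions $(C_2)$ together with their standing assumptions that $K$ is bounded and compactly supported and that $\gamma(i)\to0$. Note that $|\gamma(i)|=1$ would force $|\gamma(ki)|=1$ for all $k$.

Let $g_i(x,y)$ be the density of $(X_1,X_{1+i})$ minus $f(x)f(y)$. Put $\psi=bf$, $A=\int(\psi')^2$ and

$$s_n=\frac2n\sum_{i=1}^{n-1}\Big(1-\frac in\Big)\gamma(i),\qquad u_n=\frac1n\sum_{i=0}^{n-1}|\gamma(i)|,\qquad v_n=\frac1n\sum_{i=0}^{n-1}\gamma(i)^2.$$

Thus $n^{-1}\le v_n\le u_n$. The approximation to $M$ is

$$\begin{aligned}N(h)={}&\frac{R(K)}{nh}+\frac1n\Big\{2\sum_{i=1}^{n-1}\Big(1-\frac in\Big)\int g_i(x,x)\,dx-I_0\Big\}\\&-A\mu_2s_nh^2+\tfrac14\mu_2^2I_2h^4-\tfrac1{24}\mu_2\mu_4I_3h^6.\end{aligned} \tag{2.2}$$

**THEOREM 2.1.** *Under conditions* (C), *for all $n\ge2$ and $h>0$,*

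$$|M(h)-N(h)|+h|M'(h)-N'(h)|\le B(h^2v_n+h^4u_n+h^8). \tag{2.3}$$

**PROOF.** Let $\phi_\rho$ be the standard bivariate normal density with correlation $\rho\in[-r,r]$, and define

$$f_\rho(x,y)=\phi_\rho\{b(x),b(y)\}b'(x)b'(y),\qquad p(z,\rho)=\int f_\rho(y+z,y)\,dy.$$

Then $p\{\cdot,\gamma(i)\}$ is the density of $X_1-X_{1+i}$, and $p$ is even in $z$.

For $j\le4$ and $k\le2$, the derivative $\partial_x^j\partial_\rho^kf_\rho$ is $\phi_\rho\{b(x),b(y)\}b'(y)$ times a polynomial, with bounded coefficients, in $b(y),b(x),\dots,b^{(j+1)}(x)$. Since $\phi_\rho(s,t)\le B\exp\{-(s^2+t^2)/4\}$, condition (2.1) gives

$$|\partial_x^j\partial_\rho^kf_\rho(x,y)|\le Be^{-b(x)^2/5}\,b'(y)e^{-b(y)^2/5}. \tag{2.4}$$

If the range of $a$ has a finite endpoint then $|b|\to\infty$ there, so these derivatives remain continuous when $f_\rho$ is extended by zero. In (2.4) the factor involving $x$ is bounded and the factor involving $y$ is integrable. Hence the derivatives $\partial_z^j\partial_\rho^kp$ exist and are bounded and continuous.

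Let $U$ and $U'$ be independent with density $K$, and put $V=U-U'$ and $p_0=p(\cdot,0)$. The integral $\int K_h(x-X_i)K_h(x-X_j)\,dx$ is the density of $hV$ evaluated at $X_i-X_j$. For $i\ne j$ its mean is therefore $Ep\{hV,\gamma(i-j)\}$. Likewise $E\int\hat ff=Ep_0(hU)$, and $\int f^2=p_0(0)$. Expanding the square in $M$ gives the exact formula

$$M(h)=\frac{R(K)}{nh}+\frac2n\sum_{i=1}^{n-1}\Big(1-\frac in\Big)Ep\{hV,\gamma(i)\}-2Ep_0(hU)+p_0(0). \tag{2.5}$$

It remains to expand $p$. At $\rho=0$ we have $\partial_\rho f_\rho(x,y)=\psi(x)\psi(y)$, and so $\partial_z^2\partial_\rho p(0,0)=\int\psi''\psi=-A$. By evenness, $\partial_zp(0,\rho)=0$ and $\partial_z^2\partial_\rho p(t,\tau)=-A+O(|\tau|+t^2)$. Therefore, uniformly in $z$ and $\rho$,

$$\begin{aligned}p(z,\rho)-p_0(z)-\{p(0,\rho)-p_0(0)\}&=\int_0^\rho\!\!\int_0^z(z-t)\,\partial_z^2\partial_\rho p(t,\tau)\,dt\,d\tau\\&=-\tfrac12A\rho z^2+O(\rho^2z^2+|\rho|z^4).\end{aligned} \tag{2.6}$$

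When $\rho=\gamma(i)$, the quantity in braces is $\int g_i(x,x)\,dx$.

As at (2.4), $|f^{(j)}|\le Be^{-b^2/3}$ for $j\le4$. By the first part of (2.1), $(f^{(j)})^2\le Bb'e^{-b^2/6}$, so $I_j<\infty$. Thus $p_0$, which is the convolution of $f$ with its reflection, has eight bounded derivatives, and $p_0^{(2j)}(0)=(-1)^jI_j$. Now $EV^k-2\mu_k$ equals $0$, $6\mu_2^2$ and $30\mu_2\mu_4$ for $k=2$, 4 and 6. Taylor's formula gives $Ep_0(hV)=I_0+O(h^2)$ and

$$Ep_0(hV)-2Ep_0(hU)+p_0(0)=\tfrac14\mu_2^2I_2h^4-\tfrac1{24}\mu_2\mu_4I_3h^6+O(h^8). \tag{2.7}$$

Substitute (2.6) into (2.5), note that the weights $2n^{-1}(1-i/n)$ sum to $1-n^{-1}$ and that $EV^2=2\mu_2$, and use (2.7). This proves the bound for $M-N$.

Finally, applying $h\,d/dh$ to the expectations amounts to applying $z\,\partial_z$ inside them. The integral form of the Taylor remainders shows that this leaves their orders unchanged, which proves the bound for $h(M'-N')$. □

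Formula (2.2) is HLT's (2.13) with $-2A$ in place of their $B_0$. The need for this change can be checked directly for Gaussian data. There $p(\cdot,\rho)$ is the $N(0,2-2\rho)$ density, so

$$\partial_z^2p(0,\rho)=-\tfrac14\pi^{-1/2}(1-\rho)^{-3/2},\qquad -2A=-\tfrac34\pi^{-1/2},$$

whereas $B_0=-\frac38\pi^{-1/2}$. If $\gamma(i)\sim ci^{-\alpha}$ with $\alpha<1$, and $h=n^{-1/5}$, the discrepancy is of size $n^{-\alpha}h^2$ and exceeds the remainder.

HLT's remainder is $O(h^2v_n+h^3u_n)$, with the sums started at $i=1$. It vanishes for independent data, so in general the terms $n^{-1}h^2$ and $h^8$ of their formula (2.3) must be restored. Provided $\gamma(i)\neq0$ for some $i\ge1$, (2.3) implies their remainder as printed whenever $h^5=O(u_n)$. That range includes $h=O(n^{-1/5})$ and all the optimal bandwidths below.

We next deduce the conclusions about bandwidth choice. Put $\kappa=2A/(\mu_2I_2)>0$. If $\gamma(i)\sim ci^{-\alpha}$ with $c\ne0$ and $0<\alpha<1$, then

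$$s_n\sim\sigma n^{-\alpha},\qquad u_n=O(s_n),\qquad v_n=o(s_n),$$

where $\sigma=2c/\{(1-\alpha)(2-\alpha)\}$. Moreover $\sigma>0$, because $s_n+n^{-1}$ is the variance of $n^{-1}\sum Y_i$.

**COROLLARY 2.2.** *Assume* (C), *and that $\gamma(i)\sim ci^{-\alpha}$ with $c\ne0$ and $\alpha>0$. For large $n$ the minimum of $M$ over $h>0$ is attained, and any minimizer $h_0$ satisfies*

$$h_0=\begin{cases}h_a+J_2h_a^3+o(n^{-3/5}),&\alpha>\frac45,\\[2pt] h_a+J_2h_a^3+\frac15\kappa\sigma n^{-\alpha}h_a^{-1}+o(n^{(1/5)-\alpha}),&\frac25<\alpha\le\frac45,\\[2pt] c_2n^{-\alpha/2}+o(n^{-\alpha/2}),&\alpha\le\frac25.\end{cases} \tag{2.8}$$

*Here $c_2=(\kappa\sigma)^{1/2}$ if $\alpha<\frac25$, and $c_2$ is the positive root of $t^5=J_1+\kappa\sigma t^3$ if $\alpha=\frac25$. For any $h\sim h_a$, with $c_3=\frac54\{R(K)^4\mu_2^2I_2\}^{1/5}$,*

$$M(h)\sim M(h_0)\sim\begin{cases}c_3n^{-4/5},&\alpha>\frac45,\\ c_3n^{-4/5}+\sigma n^{-\alpha}\int\psi^2,&\alpha\le\frac45.\end{cases} \tag{2.9}$$

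**PROOF.** Since $p(0,\rho)-p_0(0)=\rho\int\psi^2+O(\rho^2)$, the part of $N$ that is free of $h$ equals $s_n\int\psi^2+O(v_n)$. In particular $M(h_a)\to0$. By (2.5), $M$ is continuous and diverges as $h\to0$. With $\chi$ the Fourier transform of $f$, we also have

$$M(h)\ge\int(E\hat f-f)^2=\frac1{2\pi}\int\{1-E\cos(thU)\}^2|\chi(t)|^2\,dt.$$

The right-hand side is free of $n$, positive and continuous, and tends to $I_0$ as $h\to\infty$. So $h_0$ exists for large $n$, and $h_0\to0$. By (2.3), the equation $M'(h_0)=0$ reads

$$1=(h_a/h_0)^5+\kappa s_nh_0^{-2}+5J_2h_0^2+O(v_nh_0^{-2}+u_n+h_0^4). \tag{2.10}$$

If $\alpha\le\frac25$, put $t=n^{\alpha/2}h_0$. Then $J_1n^{(5\alpha/2)-1}t^{-5}+\{\kappa\sigma+o(1)\}t^{-2}\to1$, which forces $t\to c_2$.

If $\alpha>\frac25$ then $u_n=o(h_a^2)$, so $t=h_a/h_0$ satisfies $t^5+o(1)t^2\to1$. Hence $h_0\sim h_a$. Returning to (2.10) and taking fifth roots,

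$$h_0/h_a=1+\{\tfrac15\kappa+o(1)\}s_nh_a^{-2}+\{J_2+o(1)\}h_a^2+O(v_nh_a^{-2}+u_n).$$

This gives the second line of (2.8). It also gives the first, since $u_n=o(h_a^4)$ when $\alpha>\frac45$. Substitution into (2.2) and (2.3) gives (2.9). □

The proof shows that, under (C), $h_0\sim h_a$ whenever $\gamma(i)=o(i^{-2/5})$. It also shows that the first line of (2.8) holds whenever $\gamma(i)=o(i^{-4/5})$, in particular for independent data. Results (2.8) and (2.9) are HLT's (2.16) and (2.17), with explicit constants and with a misprinted exponent $\frac45$ replaced by $\frac35$. Their alternative rate $n^{(\alpha-1)/3}$ for $\alpha<\frac25$ never occurs, since $\kappa\sigma>0$.

## 3. Properties of the plug-in bandwidth selector

The plug-in rule replaces $I_2$ and $I_3$ in $h_a+J_2h_a^3$ by estimators. Conditions (C′) are that (C) holds with 20 derivatives in place of five in (2.1), that $\gamma(i)\to0$, and that $K_1$ is a compactly supported kernel with six bounded derivatives, satisfying $\int K_1=1$ and $\int x^iK_1(x)\,dx=0$ for $i=1,2,3$. Given $\gamma(i)\to0$, they follow from HLT's conditions $(C_3)$.

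For a compactly supported function $L$ with $q$ bounded derivatives, define

$$T(L,q)=\binom n2^{-1}\sum_{1\le i<i'\le n}h^{-q-1}L^{(q)}\Big(\frac{X_i-X_{i'}}h\Big), \tag{3.1}$$

where $h$ now denotes a pilot bandwidth. Put $K_2(z)=\int K_1(x)K_1(x+z)\,dx$, and let $\hat f_1$ be the density estimator with kernel $K_1$ and bandwidth $h$. Set

$$\hat\theta_{kj}=(-1)^jT(K_k,2j),\qquad \hat I_j=2\hat\theta_{1j}-\hat\theta_{2j},$$

$$\theta_{1j}=\int(E\hat f_1^{(j)})f^{(j)},\qquad\theta_{2j}=\int(E\hat f_1^{(j)})^2.$$

Integration by parts shows that $\theta_{kj}$ is the mean of $\hat\theta_{kj}$ under independence. These are HLT's quantities, with a sign restored in $\hat\theta_{1j}$ and a derivative in $\theta_{1j}$, as that unbiasedness requires. Let $v(h)=v_n+h^8u_n$ if $a$ is odd (their symmetric case), and $v(h)=u_n$ otherwise. As before, the sums include lag zero.

**THEOREM 3.1.** *Assume* (C′), *and fix $j\in\{2,3\}$, $k\in\{1,2\}$ and an integer $m\ge1$. For $n\ge2$ and $n^{-1/(4j+1)}\le h\le1$,*

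$$|E\hat\theta_{kj}-\theta_{kj}|\le Bn^{-1}\sum_{i=1}^n|\gamma(i)|, \tag{3.2}$$

$$E(\hat\theta_{kj}-E\hat\theta_{kj})^{2m}\le Bv(h)^m, \tag{3.3}$$

$$|2\theta_{1j}-\theta_{2j}-I_j|\le Bh^8. \tag{3.4}$$

*In* (3.4), *$h^8$ may be replaced by $h^{10}$ if and only if $\int x^4K_1(x)\,dx=0$.*

HLT state the bound $h^{10}$ for $j=2$ without this last proviso, but $h^8$ suffices for their application. Indeed, suppose also that $h\le n^{-1/16}$. Since $u_n^2\le v_n$, the theorem shows that $E(\hat I_j-I_j)^{2m}$ is $O(u_n^m)$ in general, and $O(v_n^m)$ for odd $a$. The plug-in bandwidth is therefore $h_a+J_2h_a^3+O_p(n^{-1/5}u_n^{1/2})$. When $\gamma(i)\sim ci^{-\alpha}$ with $\alpha>\frac45$, this equals $h_0+o_p(n^{-3/5})$.

## 4. Proof of Theorem 3.1

**PART 1. PROOF OF (3.2).** Under (C′), the bound (2.4) holds for up to ten derivatives in $x$. For $q\le10$, integration by parts shows that the summand in (3.1) has mean

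$$(-1)^q\int L(x)\,\partial_z^qp\{hx,\gamma(i'-i)\}\,dx. \tag{4.1}$$

This is bounded, and differs from its value under independence by at most $B|\gamma(i'-i)|$. Averaging over pairs gives (3.2). □

**PART 2. PROOF OF (3.3).** Let $T=T(L,q)$ with $q\le10$. Take $\lambda=1$ and $w_n=u_n$. If $a$ is odd and $L^{(q)}$ is even, we may instead take $\lambda=2$ and $w_n=v_n$. We shall show that

$$E(T-ET)^{2m}\le B(w_n+n^{-2}h^{-2q-1})^m,\qquad n^{-1}\le h\le1. \tag{4.2}$$

This implies (3.3). For $q=2j$ we have $n^{-2}h^{-2q-1}\le n^{-1}\le v_n$, which settles the case of general $a$. If $a$ is odd, apply (4.2) with $\lambda=2$ to the even part of $K_k$. The odd part has vanishing moments of orders 0 to 3, so it equals $H^{(4)}$ for a compactly supported $H$. Its contribution to $T(K_k,q)$ is $h^4T(H,q+4)$. By (4.2) with $\lambda=1$, this has $2m$th central moment at most $B(h^8u_n+n^{-2}h^{-2q-1})^m$, as required.

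*Step 1: joint densities.* For each $d$, the covariance matrices of $d$ distinct $Y_i$'s have eigenvalues at least some $\delta>0$. Otherwise $\operatorname{var}(\sum_{l\le d}c_lY_{i_l})\to0$ along a sequence of index sets and unit vectors $c$. Pass to a subsequence on which $c$ converges and each difference of indices is constant or tends to $\pm\infty$. Indices at constant distances form clusters, and different clusters are asymptotically uncorrelated. So a nontrivial combination within one cluster has variance zero. By stationarity $\{Y_i\}$ then obeys a linear recurrence, and spans a finite-dimensional subspace of $L^2$. That is impossible for unit vectors with $E(Y_iY_l)\to0$ as $i\to\infty$ for each $l$.

For a $d\times d$ correlation matrix $\Gamma\ge\delta I$, let

$$f_\Gamma(x)=\phi_\Gamma\{b(x_1),\dots,b(x_d)\}\prod_lb'(x_l),$$

where $\phi_\Gamma$ is the $N(0,\Gamma)$ density. Since $\phi_\Gamma(y)\le Be^{-|y|^2/(2d)}$, the argument for (2.4) applies. Any derivative of $f_\Gamma$, of order at most $q$ in each $x_l$ and of fixed order in the entries of $\Gamma$, is bounded by

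$$B\prod_{l\in Q}b'(x_l)e^{-b(x_l)^2/(3d)}, \tag{4.3}$$

where $Q$ is any set of coordinates that have not been differentiated. Each factor in (4.3) is integrable.

*Step 2: a bound for every term.* Write $W_e$ for the summand in (3.1) belonging to a pair $e$. Expand the left-hand side of (4.2) into terms $E\prod_e(W_e-EW_e)$, each with $2m$ factors. The pattern of coincidences among the indices of a term is a loopless multigraph $G$, with $2m$ edges and vertices $1,\dots,d$ carrying distinct indices $i_1,\dots,i_d$. There are finitely many patterns, so we fix one.

Let $m_0$, $m_1$ and $m_2$ count the edges with 0, 1 and 2 ends that are not leaves. Thus $m_0$ counts isolated edges. Let $\nu$ be the number of edges outside a maximal forest of $G$. Holding the constants $EW_e$ fixed, let $F(\Gamma)$ be the mean of the product under $f_\Gamma$. We claim that $F$ and each of its derivatives are

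$$O(h^{-qm_2-\nu}),\qquad\text{uniformly in }\Gamma\ge\delta I. \tag{4.4}$$

The constants $EW_e$ are bounded, by (4.1), so it suffices to treat $\prod_{e\in S}W_e$ for a set $S$ of edges. For each edge of $S$ containing a leaf of $G$, integrate by parts $q$ times in one such leaf. After a factor at most $h^{-qm_2}$ is removed, every edge carries a function with $L^1$ norm $O(1)$ and supremum $O(h^{-1})$.

Choose a maximal forest in $S$, on all $d$ vertices. At most $\nu$ edges of $S$ lie outside it, and for these we use the supremum. Each tree contains an undifferentiated vertex, which we take as its root. Apply (4.3) with $Q$ the set of roots, and integrate towards the roots. This proves (4.4).

*Step 3: isolated edges.* For each isolated edge $e$, replace its Gaussian pair $Y_e$ by

$$t_eY_e+(1-t_e^2)^{1/2}Y_e',\qquad -1\le t_e\le1,$$

where $Y'_e$ is a copy of $Y_e$ independent of everything else. This multiplies the correlations between $e$ and the other vertices by $t_e$. The resulting matrix still satisfies $\Gamma(t)\ge\delta I$, as is seen by applying Step 1 to the original variables and to each copy.

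The function $\Phi(t)=F\{\Gamma(t)\}$ vanishes when any $t_e=0$, because one centred factor is then independent of the rest. If $\lambda=2$ it is also even in each $t_e$, because negating a pair does not change $W_e$. Taylor's formula in each variable therefore gives

$$|\Phi(1,\dots,1)|\le\sup_t\Big|\Big(\prod_e\partial_{t_e}^\lambda\Big)\Phi(t)\Big|.$$

Here and in the rest of this step, products run over isolated edges.

Put $\rho_e=\max\{|\gamma(i_l-i_{l'})|:l\in e,\ l'\notin e\}\le1$. By the chain rule, the derivative above is a finite sum of derivatives of $F$ multiplied by differentiated entries of $\Gamma(t)$. A nonconstant entry is $\gamma(i_l-i_{l'})$ times $t_e$ or $t_et_{e'}$. It absorbs at most two differentiations, so each differentiation in $t_e$ supplies a factor $\rho_e^{1/2}$. By (4.4), our term is at most

$$Bh^{-qm_2-\nu}\prod_e\rho_e^{\lambda/2} \tag{4.5}$$

in absolute value.

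We average (4.5) over all $(i_1,\dots,i_d)\in\{1,\dots,n\}^d$. Bounding maxima by sums leaves finitely many products $\prod_e|\gamma(i_{l(e)}-i_{l'(e)})|^{\lambda/2}$, in which the vertices $l(e)\in e$ are distinct. Use the Cauchy–Schwarz inequality to separate the factors with $l(e)>l'(e)$ from the others. In the first group, average over the indices $i_{l(e)}$ in decreasing order of $l(e)$, and in the second in increasing order. At its turn each index occurs in just one factor, whose average is at most $2w_n$. Hence $\prod_e\rho_e^{\lambda/2}$ has average $O(w_n^{m_0/2})$, and $G$ contributes at most

$$Bn^{d-4m}h^{-qm_2-\nu}w_n^{m_0/2} \tag{4.6}$$

to the left-hand side of (4.2).

*Step 4: counting.* Let $\Delta\ge0$ be the sum of $\frac12\deg(l)-1$ over vertices that are not leaves. Their degrees total $m_1+2m_2$, so

$$4m-d=\sum_l\{\deg(l)-1\}=\tfrac12m_1+m_2+\Delta.$$

A component of $G$ without cycles contributes nothing to $\nu$. A component with a cycle contributes $1+\sum\{\frac12\deg(l)-1\}$, summed over its vertices, and has at least two edges without leaves. Therefore $\nu\le\frac12m_2+\Delta$, and (4.6) is at most

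$$Bw_n^{m_0/2}\,n^{-m_1/2}\,(n^{-2}h^{-2q-1})^{m_2/2}\,(nh)^{-\Delta}.$$

Since $n^{-1}\le w_n$, $nh\ge1$ and $m_0+m_1+m_2=2m$, this proves (4.2). □

**PART 3. PROOF OF (3.4).** With $\chi_1$ the Fourier transform of $K_1$,

$$I_j-2\theta_{1j}+\theta_{2j}=\int(E\hat f_1^{(j)}-f^{(j)})^2=\frac1{2\pi}\int t^{2j}|1-\chi_1(ht)|^2|\chi(t)|^2\,dt.$$

Under (C′), $I_l<\infty$ for $l\le8$, by the argument preceding (2.7). Since $|1-\chi_1(t)|\le Bt^4$, we obtain (3.4). By dominated convergence, the displayed quantity divided by $h^8$ tends to $\{\int x^4K_1(x)\,dx/24\}^2I_{j+4}$ as $h\to0$. So the exponent cannot be improved unless the fourth moment vanishes. If it does vanish, then $|1-\chi_1(t)|\le B|t|^5$, which gives the bound $Bh^{10}$. □
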